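\documentclass[12pt]{amsart}

\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title[Dimension-free inequalities for a mean-field PJMP]{Dimension-free Poincar\'e and concentration inequalities for a mean-field pure jump network of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the pure jump Galves--L\"ocherbach network of $N$ neurons with equal synaptic weights $w/N$. We prove that its invariant measure, which is not reversible, satisfies a Poincar\'e inequality with a constant independent of $N$. This holds at every coupling strength $w>0$, for every positive intensity such that $\phi(y)\le K\phi(x)$ whenever $y\le x+w$, for some $K$. Equality of the weights cannot be dropped: for Lipschitz intensities lying between two positive constants, two incommensurable weights, however close, can make the constant diverge polynomially in $N$. For equal weights we also obtain Gaussian concentration on the scale $\sqrt N$ for symmetric functions with bounded differences. If in addition the potentials are confined to a compact interval, we prove a modified log-Sobolev inequality for symmetric densities, uniformly in $N$, and show that the log-Sobolev constant has exact order $\log N$. The proofs rest on a monotonicity that appears when time is counted in spikes.
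\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to determine how the Poincar\'e constant of a network of spiking neurons depends on the number $N$ of neurons. The network is the pure jump version of the Galves--L\"ocherbach model \cite{G-L}, for which Hodara and Papageorgiou \cite{H-P2} studied Poincar\'e and concentration inequalities at fixed $N$. Such inequalities describe a large network only if their constants can be controlled as $N$ grows.

We consider the mean-field network, where all synaptic weights equal $w/N$. For a class of intensities that contains the positive affine, sigmoid and exponential ones, we show that the invariant measure $\mu$ and the semigroup $P_t$ satisfy
\[\Var_\mu(f)\le C\mu(\Gamma(f,f)),\qquad \Var_\mu(P_tf)\le e^{-2t/C}\Var_\mu(f)\]
with $C$ independent of $N$, however large $w$ is. We also show that, for $|g|\le1$,
\[\mu\Big(\Big|\frac1N\sum_{i=1}^Ng(x^i)-\mu(g(x^1))\Big|\ge r\Big)\le Ce^{-cNr^2}.\]
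For the compact variant of the mean-field network we obtain log-Sobolev inequalities as well. In the opposite direction, an arbitrarily small relative change of the weights can destroy the uniform Poincar\'e inequality.

\subsection{the neuroscience framework}

Each neuron carries a membrane potential and emits spikes at a rate that depends on it. A spike resets the potential of the emitting neuron to zero and raises the potentials of the others. We assume that nothing happens between spikes, so that the potentials form a pure jump Markov process (PJMP). Excitation is a positive feedback. It is natural to ask whether, when strong, it can slow down a large network or amplify its fluctuations.

The mean-field scaling was studied in \cite{D-G-L-P} and \cite{F-L}, where electrical synapses are also allowed. Fournier and L\"ocherbach \cite{F-L} prove propagation of chaos on bounded time intervals. In the absence of electrical synapses they also prove convergence to equilibrium of the limit equation, for a class of convex intensities and initial laws. For limit equations with a drift, global stability at weak coupling is proved in \cite{C-T-V}, and local stability is studied in \cite{Co}. A perturbative coupling method for mean-field jump processes is developed in \cite{Mo}. Here we are concerned with functional inequalities for the finite network, outside the perturbative regime.

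\subsection{the model}

Let $N\ge2$, let $\phi:\R_+\to(0,\infty)$ be the intensity and let $W_{i\to j}\ge0$ be the synaptic weights. The PJMP on $\R_+^N$ has generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{i=1}^N\phi(x^i)\big[f(\Delta_ix)-f(x)\big],\qquad
(\Delta_ix)^j=\begin{cases}x^j+W_{i\to j},&j\ne i,\\0,&j=i.\end{cases}
\end{equation}
Except in Theorem \ref{thmHet} we take
\begin{equation}\label{mf}
W_{i\to j}=w/N\quad\text{for all }i\ne j,
\end{equation}
where $w>0$ is arbitrary. We use two conditions on the intensity. The weaker one is
\begin{equation}\label{weak}
\delta:=\inf_{\R_+}\phi>0,\qquad M:=\sup_{[0,4w]}\phi<\infty .
\end{equation}
Under \eqref{gen}--\eqref{weak} the process does not explode and has a unique invariant probability measure $\mu$ (see section \ref{secAges}). The stronger condition is that, for some $K\ge1$,
\begin{equation}\label{H}
\phi(y)\le K\phi(x)\quad\text{for all }x,y\in\R_+\text{ with }y\le x+w.
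\end{equation}
It gives $\phi\le K\delta$ on $[0,w]$, and hence \eqref{weak} with $M\le K^4\delta$.

Condition \eqref{H} requires neither continuity nor exact monotonicity. It holds for every $w$, with $K$ depending on $w$, if $\phi$ lies between two positive multiples of $(1+x)^pe^{\beta x}$ for some $p,\beta\ge0$. In particular it holds for every Lipschitz intensity that satisfies the hypotheses $\phi\ge\delta$ and $\phi(x)>cx$ of \cite{H-P2}.

\subsection{Poincar\'e inequalities}

We write $\nu(f)=\int f\,d\nu$, and call a function \emph{symmetric} if it is invariant under permutations of the neurons. The carr\'e du champ of $\Ge$ is
\[\Gamma(f,f)(x)=\frac12\sum_{i=1}^N\phi(x^i)\big[f(\Delta_ix)-f(x)\big]^2 .\]

Poincar\'e inequalities for $\mu$ with general weights are given in \cite{H-P1} for bounded potentials and in \cite{H-P2} for unbounded ones. The constant in \cite{H-P2} contains a factor $1/\min_{x\in D}\mu(x)$, for a finite set $D$ of configurations. Under \eqref{mf} every atom of $\mu$ has mass at most $1/N!$, so this factor is at least $N!$.

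The usual routes to a uniform constant do not apply directly. Results such as \cite{G-L-W-Z} concern Gibbs measures, whereas we have no formula for $\mu$. Contractive couplings give Poincar\'e inequalities for reversible chains \cite{Ol}, but our process is not reversible. The non-reversible criterion of \cite{C-M-S} needs couplings of both the chain and its time reversal, and the latter is defined through the unknown $\mu$. Our main result is the following.

\begin{theorem}\label{thmP}
Consider the PJMP \eqref{gen}--\eqref{mf} with an intensity satisfying \eqref{H}. There is a constant $C$, depending only on $K$, such that for every $N\ge2$ and every $f\in L^2(\mu)$
\[\Var_\mu(f)\le\frac C\delta\,\mu(\Gamma(f,f)).\]
For each $N$ the inequality is false if $C<1/(32K^4)$.
\end{theorem}

The optimal constant is therefore of exact order one in $N$. The function $f$ need not be symmetric. For the semigroup we obtain the next corollary. Its second bound is an inequality of the type considered in \cite[Theorem 1.1]{H-P2}, with no local term and no dependence on $t$ or $N$.

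\begin{cor}\label{corP}
In the setting of Theorem \ref{thmP}, for all $t\ge0$,
\[\Var_\mu(P_tf)\le e^{-2\delta t/C}\Var_\mu(f),\qquad \mu\big(\Var_{P_t}(f)\big)\le\frac C\delta\,\mu(\Gamma(f,f)).\]
\end{cor}

One might expect Theorem \ref{thmP} to hold for all weights of order $1/N$. It does not, even for constant intensity.

\begin{theorem}\label{thmHet}
Let $\phi$ be Lipschitz and lie between two positive constants, and let $w_+,w_->0$ have irrational ratio. For even $N$, consider the PJMP \eqref{gen} with $W_{i\to j}=w_+/N$ for $i\le N/2$ and $W_{i\to j}=w_-/N$ for $i>N/2$. Let $C_N$ be the best constant in $\Var_\mu(f)\le C_N\mu(\Gamma(f,f))$. Then there is $c>0$ such that $C_N\ge cN^{1/3}$ for all large even $N$. If $\phi$ is constant, this improves to $C_N\ge cN$.
\end{theorem}

\subsection{Concentration and log-Sobolev inequalities}

The concentration bounds of \cite{H-P2} are exponential, with a rate governed by the Poincar\'e constant found there. For symmetric functions of the mean-field network we obtain a bounded difference inequality of the same form as for independent variables. No growth condition on $\phi$ is needed.

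\begin{theorem}\label{thmC}
Consider the PJMP \eqref{gen}--\eqref{weak} and put $\kappa=M/\delta$. Let $f$ be symmetric, with $|f(x)-f(y)|\le1$ whenever $x$ and $y$ differ in one coordinate. Then for all $r>0$
\[\mu\big(|f-\mu(f)|\ge r\big)\le128\,\kappa^2\exp\Big(-\frac{r^2}{16\kappa N}\Big).\]
\end{theorem}

In the \emph{compact model} of \cite{H-P1} and \cite{Pa} one fixes $m>0$, and a neuron ignores any input that would take its potential above $m$. A modified log-Sobolev inequality for its semigroup is given in \cite{Pa}, with additional terms and with constants that depend on $t$ and $N$. We treat the invariant measure. Write $\Ent_\nu(h)=\nu(h\log h)-\nu(h)\log\nu(h)$.

\begin{theorem}\label{thmLS}
Consider the compact model with weights \eqref{mf}, and suppose that $0<\delta\le\phi\le K\delta$ on $[0,m]$. There are $C,c>0$, depending only on $K$ and $m/w$, with the following properties.

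\emph{(i)} For every $N\ge2$ and every symmetric $h>0$,
\[\Ent_\mu(h)\le\frac C\delta\,\mu(-h\,\Ge\log h).\]

\emph{(ii)} For every $N\ge2$ and every $f$,
\[\Ent_\mu(f^2)\le\frac{C\log N}\delta\,\mu(\Gamma(f,f)).\]
For all large $N$ this inequality is false with $c$ in place of $C$.
\end{theorem}

By (i), the entropy of an exchangeable law relative to $\mu$ decays along the evolution at least as fast as $e^{-\delta t/C}$. We do not know whether (i) extends to non-symmetric densities or to unbounded potentials.

The method is as follows. When time is counted in spikes and the names of the neurons are forgotten, a network of $N-1$ neurons can be run inside a network of $N$ neurons. The two then differ by exactly one particle at all times, whatever the intensity. Two copies of this particle coalesce in $O(N)$ spikes. Moreover, we can bound the law of its position \emph{conditionally on the whole trajectory} of the larger network. This second estimate turns the coupling into a bound by the carr\'e du champ, and so takes the place of reversibility.

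Some ingredients come from elsewhere. The extra particle is a second class particle, as in the theory of exclusion processes \cite{Li}. The unlabelled chain is related to the juggling chains of \cite{L-V} and \cite{A-B-C-N}, and a time change by the firing rate is used for pulse-coupled oscillators in \cite{C-D-R-Z}. The decompositions of variance and entropy along the chain are discrete forms of the semigroup method used in \cite{A-L} and \cite{H-P2}. The passage from a contractive coupling to Gaussian concentration is standard, see for instance \cite{Ol}.

The paper is organised as follows. The coupling is developed in sections \ref{secAges} and \ref{secTag}. Theorem \ref{thmP} and Corollary \ref{corP} are proved in section \ref{secP}, and Theorem \ref{thmHet} in section \ref{secHet}. Theorems \ref{thmC} and \ref{thmLS} are proved in section \ref{secLS}.

\section{proof of the Poincar\'e inequalities}

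In sections \ref{secAges}--\ref{secP} we assume \eqref{gen}--\eqref{weak}, and we indicate where \eqref{H} is needed. In these sections $C$ denotes a constant that depends only on $K$ and may change from line to line.

\subsection{the chain of ages}\label{secAges}

The \emph{age} of a neuron is the number of spikes emitted in the network since its own last spike. A neuron of age $a\in\N=\{0,1,\dots\}$ has potential $wa/N$ and intensity $\lambda(a):=\phi(wa/N)$. Once all neurons have spiked, the ages are distinct and one of them is $0$. Let $\Omega$ be the set of configurations of this form, and let $S(x)$ be the set of ages of $x\in\Omega$. We identify symmetric functions on $\Omega$ with functions of $S(x)$. For finite $S\subset\N$ put
\[\lambda(S)=\sum_{a\in S}\lambda(a),\qquad p_S(a)=\frac{\lambda(a)}{\lambda(S)}\quad(a\in S),\qquad TS=\{0\}\cup\{a+1:a\in S\}.\]
We omit the braces around singletons. At spike times the set of ages moves according to the kernel
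\[Qf(S)=\sum_{a\in S}p_S(a)f\big(T(S\setminus a)\big).\]
In words, one particle is removed, the others grow older by one, and a new particle is born with age $0$. The kernel $Q$ is defined on nonempty finite sets of any size, and it preserves the size. By step $j$ we mean the transition from time $j$ to time $j+1$.

From any configuration, the next $N$ spikes come from $N$ different neurons with probability at least $(\delta/(\delta+NM))^N$. The set of ages is then $\{0,\dots,N-1\}$. Also, any $x\in\Omega$ can be reached from any configuration. Indeed, read a sequence of spikes backwards, put each neuron at the position given by its age in $x$, and fill the other positions with the neuron of age $0$. Hence the jump chain enters $\Omega$ and is irreducible and positive recurrent there, and the PJMP does not explode. On sets of size $N$ the kernel $Q$ satisfies Doeblin's condition. It therefore has a unique invariant law $\pi$, and $Q^nf\to\pi(f)$ uniformly for bounded $f$. By symmetry, the unique invariant law of the PJMP is
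\begin{equation}\label{mupi}
\mu(x)=\frac{\bar\lambda\,\pi(S(x))}{N!\,\lambda(S(x))},\qquad\text{where}\quad \bar\lambda=\frac1{\pi(1/\lambda(S))}=\mu\Big(\sum_i\phi(x^i)\Big).
\end{equation}

The first lemma shows that the total intensity is often of order $N$, whatever the initial state.

\begin{Lemma}\label{calm}
Let $(S_n)$ be the $Q$-chain started from a nonempty set with at most $N$ elements. For $A\ge4$ let $Z=\#\{0\le n<4N:\lambda(S_n)\le ANM\}$. Then $\E Z\ge2N$ and $\Pb(Z=0)\le4/(3A)$.
\end{Lemma}

\begin{proof}
At most $N$ of the first $4N$ steps remove an initial particle, so at least $3N$ of them remove a particle of age less than $4N$. When $\lambda(S_n)>ANM$, such a removal has conditional probability at most $1/A$. Thus $\E(3N-Z)_+\le4N/A$, which gives both claims.
\end{proof}

Taking $A=4$ and $S_0\sim\pi$ we get $\pi(\lambda(S)\le4NM)\ge1/2$. By \eqref{mupi},
\begin{equation}\label{compare}
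N\delta\le\bar\lambda\le8NM,\qquad \mu(g)\le\frac{8M}\delta\,\pi(g)\quad\text{for symmetric }g\ge0.
\end{equation}

In $j$ steps the age of a neuron increases by at most $j$. Hence, under \eqref{H},
\begin{equation}\label{growth}
\lambda(S_{t+j})\le K^{\lceil j/N\rceil}\lambda(S_t).
\end{equation}
The unboundedness of $\phi$ will enter only through the ratio
\[\Theta_n=\frac{\lambda(S_n)}{\min_{0\le t\le n}\lambda(S_t)}.\]

\begin{Lemma}\label{theta}
Under \eqref{H}, $\E\Theta_n^2\le C$ for every $n$ and every initial set of size $N$.
\end{Lemma}

\begin{proof}
Take $A=4K^8$ and $k\ge1$, and suppose that $\Theta_n>AK^{4k+4}$. Then $n>4Nk$ by \eqref{growth}. Moreover $\lambda(S_n)>AK^{4k+4}N\delta\ge K^{4k}ANM$, so \eqref{growth} gives $\lambda(S_t)>ANM$ for all $n-4Nk\le t<n$. By Lemma \ref{calm} and the Markov property, this has probability at most $(3K^8)^{-k}$. Therefore
\[\E\Theta_n^2\le\sum_{k\ge0}A^2K^{8k+16}(3K^8)^{-k}\le C.\qedhere\]
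\end{proof}

\subsection{the second class particle}\label{secTag}

Let $(R_n)$ be a $Q$-chain on sets of size $N-1$, with the same function $\lambda$, and let $r_n\in R_n$ be the age removed at step $n$. Let $(V_n)$ be independent uniform variables on $[0,1]$, independent of $(R_n)$. Given $a_0\notin R_0$, define
\begin{equation}\label{tag}
a_{n+1}=\begin{cases}r_n+1&\text{if }V_n\le\dfrac{\lambda(a_n)}{\lambda(R_n)+\lambda(a_n)},\\[2mm] a_n+1&\text{otherwise.}\end{cases}
\end{equation}
We call $a_n$ the \emph{tag}, and in the first case we say that it \emph{jumps}. Clearly $a_n\notin R_n$ for all $n$. Put $S_n=R_n\cup a_n$.

The tag jumps with probability $p_{S_n}(a_n)$, and then $S_{n+1}=TR_n=T(S_n\setminus a_n)$. For $r\in R_n$, the probability that it does not jump and that $r_n=r$ is $p_{S_n}(r)$, and then $S_{n+1}=T(S_n\setminus r)$. So the transition probabilities of $S_n$ do not depend on the position of the tag, and the law of a path of $(S_n,a_n)$ factorises as follows.

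\begin{itemize}
\item[(F)] $(S_n)$ is a $Q$-chain on sets of size $N$. Conditionally on its whole trajectory, the tag is a Markov chain. It stays on the same particle until that particle is removed. If this happens at step $j$, it moves to a particle of $S_j\setminus a_j$ chosen with probability proportional to $\lambda$.
\end{itemize}

A second tag $b_n$, started from $b_0\notin R_0$, will always be driven by the same $(R_n)$ and $(V_n)$.

\begin{Lemma}\label{merge}
Let $\rho=1-\delta/(4M)$. For all $R_0,a_0,b_0$ we have $\Pb(a_n\ne b_n)\le\rho^{\lfloor n/4N\rfloor}$.
\end{Lemma}

\begin{proof}
If $V_j\le\delta/(\lambda(R_j)+\delta)$, both tags jump at step $j$, and they agree from then on. Let $Z$ be the count of Lemma \ref{calm} for the chain $(R_n)$ with $A=4$, and let $q=(1+\delta/(4NM))^{-1}$. Conditioning on $(R_n)$ gives $\Pb(a_{4N}\ne b_{4N})\le\E q^Z$. Since $0\le Z\le4N$ and $\E Z\ge2N$, convexity of $z\mapsto q^z$ yields
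\[\E q^Z\le\frac{1+q^{4N}}2\le\frac12\Big(1+\frac M{M+\delta}\Big)\le\rho .\]
The Markov property completes the proof.
\end{proof}

The next lemma is the central estimate. It holds for every trajectory, however unlikely.

\begin{Lemma}\label{where}
Under \eqref{H}, for every $a_0\in S_0$ and $b\in S_n$,
\[\Pb\big(a_n=b\text{ and the tag has jumped}\mid S_0,\dots,S_n\big)\le C\Big(1+\frac nN\Big)\Theta_n\,p_{S_n}(b).\]
\end{Lemma}

\begin{proof}
All probabilities in this proof are conditional on the trajectory. Divide the steps $0,\dots,n-1$ into at most $1+3n/N$ windows of at most $N/2$ consecutive steps. Fix a window, and let $t-1$ be its last step. For $j$ in the window, let $B_j\subset S_j$ consist of the particles that are not removed in steps $j,\dots,t-1$. Then $|B_j|\ge N/2$, so $\lambda(B_j)\ge N\delta/2$. The set $S_t$ consists of the particles of $B_j$, older by $t-j$, and of at most $N/2$ particles of age less than $N$. By \eqref{H},
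\begin{equation}\label{surv}
\lambda(S_t)\le K\lambda(B_j)+KN\delta/2\le2K\lambda(B_j).
\end{equation}

Let $E_j$ be the event that the tag jumps at step $j$ and at no later step of the window. These events are disjoint. By (F), $E_j$ occurs exactly when the tag jumps at step $j$ to a particle of $B_j$, and given $E_j$ this particle has law $p_{B_j}$.

Suppose that $a_n=b$ and that the last jump before time $n$ is at a step $j$ of the window. Then $E_j$ occurs, and the chosen particle has age $b-(n-j)$ at time $j$. Its intensity is at most $K\lambda(b)$ by \eqref{H}. So, by \eqref{surv}, the contribution of the window is at most
\[\sum_j\Pb(E_j)\frac{K\lambda(b)}{\lambda(B_j)}\le\frac{2K^2\lambda(b)}{\lambda(S_t)}\le2K^2\Theta_n\,p_{S_n}(b).\]
It remains to sum over the windows.
\end{proof}

We apply this to two tags created by one step of the stationary chain. Draw $S_{-1}\sim\pi$, and then $s,s'$ independently from $p_{S_{-1}}$. If $s\ne s'$, start the coupling from
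\[R_0=T(S_{-1}\setminus\{s,s'\}),\qquad a_0=s'+1,\qquad b_0=s+1 .\]
Write $\hat\E$ for the expectation restricted to the event $\{s\ne s'\}$. The two tags play symmetric roles. Since $R_0\cup a_0=T(S_{-1}\setminus s)$ and $R_0\cup b_0=T(S_{-1}\setminus s')$, for bounded $g$ we have
\begin{equation}\label{onestep}
\pi\big(Q(g^2)-(Qg)^2\big)=\frac12\,\hat\E\big[\big(g(R_0\cup a_0)-g(R_0\cup b_0)\big)^2\big].
\end{equation}

\begin{cor}\label{load}
Under \eqref{H}, for every function $G\ge0$,
\[\hat\E\Big[\frac{G(S_n,a_n)}{\Theta_n}\Big]\le C\Big(1+\frac nN\Big)\,\pi\Big(\sum_{b\in S}p_S(b)G(S,b)\Big).\]
\end{cor}

\begin{proof}
By (F), we may first sample a stationary trajectory $S_{-1},S_0,\dots,S_n$, which determines $s$. We then sample $s'\sim p_{S_{-1}}$ and, if $s'\ne s$, the moves of the tag. Condition on the trajectory and fix $b\in S_n$. The tag can end at $b$ without jumping only if $s'=b-n-1$. By \eqref{H} and \eqref{growth}, this has probability at most
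\[\frac{K\lambda(b)}{\lambda(S_{-1})}\le\frac{K^2\lambda(b)}{\lambda(S_0)}\le K^2\Theta_n\,p_{S_n}(b).\]
Lemma \ref{where} bounds the probability that it ends at $b$ after a jump. Multiply by $G(S_n,b)/\Theta_n$, sum over $b$, and use $S_n\sim\pi$.
\end{proof}

\subsection{Poincar\'e inequality for the invariant measure}\label{secP}

We start with symmetric functions.

\begin{proposition}\label{sym}
Under \eqref{H}, $\Var_\mu(f)\le C\delta^{-1}\mu(\Gamma(f,f))$ for every bounded symmetric $f$.
\end{proposition}

\begin{proof}
Put $G(S,b)=\big(f(S)-f(T(S\setminus b))\big)^2$. By \eqref{mupi} and \eqref{compare},
\begin{equation}\label{energy}
\pi\Big(\sum_{b\in S}p_S(b)G(S,b)\Big)=\frac2{\bar\lambda}\,\mu(\Gamma(f,f))\le\frac2{N\delta}\,\mu(\Gamma(f,f)).
\end{equation}
Apply \eqref{onestep} to $g=Q^nf$ and sum over $n$. The left side telescopes, and we get
\begin{equation}\label{tele}
\Var_\pi(f)=\frac12\sum_{n\ge0}\hat\E\big[\big(Q^nf(R_0\cup a_0)-Q^nf(R_0\cup b_0)\big)^2\big].
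\end{equation}
Let $\E_0$ denote expectation given $(R_0,a_0,b_0)$. The difference in \eqref{tele} equals $\E_0[f(R_n\cup a_n)-f(R_n\cup b_n)]$. The sets $R_n\cup a_n$ and $R_n\cup b_n$ have a common successor, namely $TR_n$. Therefore
\[|f(R_n\cup a_n)-f(R_n\cup b_n)|\le\Big(\sqrt{G(R_n\cup a_n,a_n)}+\sqrt{G(R_n\cup b_n,b_n)}\Big)\X_{a_n\ne b_n}.\]
By the Cauchy--Schwarz inequality and Lemmas \ref{theta} and \ref{merge},
\begin{align*}
\Big(\E_0\big[\sqrt{G(S_n,a_n)}\,\X_{a_n\ne b_n}\big]\Big)^2
&\le\E_0\big[\Theta_n\X_{a_n\ne b_n}\big]\;\E_0\Big[\frac{G(S_n,a_n)}{\Theta_n}\Big]\\
&\le C\rho^{\frac12\lfloor n/4N\rfloor}\,\E_0\Big[\frac{G(S_n,a_n)}{\Theta_n}\Big].
\end{align*}
Under $\hat\E$ the second tag gives the same contribution. Corollary \ref{load} and \eqref{energy} now yield
\[\Var_\pi(f)\le\frac C{N\delta}\sum_{n\ge0}\Big(1+\frac nN\Big)\rho^{\frac12\lfloor n/4N\rfloor}\,\mu(\Gamma(f,f))\le\frac C\delta\,\mu(\Gamma(f,f)),\]
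because $\rho\le1-1/(4K^4)$. Finally, $\Var_\mu(f)\le\mu\big((f-\pi(f))^2\big)\le8K^4\Var_\pi(f)$ by \eqref{compare}.
\end{proof}

To treat general functions we must control the names of the neurons. Let $x^{ij}$ denote $x$ with coordinates $i$ and $j$ exchanged, and put
\[\mathcal T(f)=\frac1N\sum_{i<j}\mu\big((f(x^{ij})-f(x))^2\big).\]

\begin{proposition}\label{labels}
Under \eqref{H}, $\mathcal T(f)\le C\delta^{-1}\mu(\Gamma(f,f))$ for every $f$.
\end{proposition}

\begin{proof}
Given $S(x)=S$, the assignment of neurons to ages is uniform under $\mu$. For $a,b\in S$, let $\tau_{ab}$ exchange the neurons of ages $a$ and $b$, and let $d(a,b)$ be the $L^2$ norm of $f\circ\tau_{ab}-f$ for this conditional law. For distinct $a,b,s$ we have $\tau_{ab}=\tau_{as}\tau_{bs}\tau_{as}$. Hence $d(a,b)\le2d(a,s)+d(b,s)$, and this is also true for $s\in\{a,b\}$. It follows that for every $s\in S$
\[\frac1N\sum_{a<b}d(a,b)^2\le5\sum_ad(a,s)^2 .\]
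Average over $s\sim p_S$ and insert the factor $\lambda(a)/\delta\ge1$. Writing $\Phi(x)=\sum_i\phi(x^i)$, we obtain
\[\mathcal T(f)\le\frac5\delta\sum_x\sum_{i\ne j}\omega_{ij}(x)\big(f(x^{ij})-f(x)\big)^2,\qquad\omega_{ij}(x)=\mu(x)\frac{\phi(x^i)\phi(x^j)}{\Phi(x)}.\]
Now $\omega_{ij}(x^{ij})=\omega_{ij}(x)$, and because of the resets $\Delta_j\Delta_ix^{ij}=\Delta_j\Delta_ix$. Joining $x$ and $x^{ij}$ through this configuration gives
\[\mathcal T(f)\le\frac{40}\delta\sum_x\sum_{i\ne j}\omega_{ij}(x)\Big[\big(f(\Delta_ix)-f(x)\big)^2+\big(f(\Delta_j\Delta_ix)-f(\Delta_ix)\big)^2\Big].\]
The sum of the first terms is at most $2\mu(\Gamma(f,f))$. In the second terms put $y=\Delta_ix$. By \eqref{H}, $\phi(x^j)/\Phi(x)\le K^2\phi(y^j)/\Phi(y)$, and by invariance
\[\sum_{(x,i):\,\Delta_ix=y}\mu(x)\phi(x^i)=\mu(y)\Phi(y).\]
So the sum of the second terms is at most $2K^2\mu(\Gamma(f,f))$.
\end{proof}

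We use two known inequalities for the uniform law on the permutations of $N$ objects. With sums running over all transpositions $\tau$, and a universal constant $C_0$,
\begin{equation}\label{RT}
\begin{split}
\Var(F)&\le\frac1{2N}\sum_\tau\E(F\circ\tau-F)^2,\\
\Ent(F^2)&\le\frac{C_0\log N}N\sum_\tau\E(F\circ\tau-F)^2 .
\end{split}
\end{equation}
The first is the spectral gap of random transpositions \cite{D-S}. The second, which is needed only in section \ref{secLS}, is proved in \cite{L-Y}.

\begin{proof}[Proof of Theorem \ref{thmP}]
Let $f$ be bounded, and let $\bar f=\mu(f\mid S)$ be its average over permutations of the neurons. The form $f\mapsto\mu(\Gamma(f,f))$ is convex and invariant under permutations, so $\mu(\Gamma(\bar f,\bar f))\le\mu(\Gamma(f,f))$. By \eqref{RT},
\[\Var_\mu(f)=\Var_\mu(\bar f)+\mu\big(\Var(f\mid S)\big)\le\Var_\mu(\bar f)+\tfrac12\mathcal T(f).\]
Propositions \ref{sym} and \ref{labels} give the inequality. It extends to $L^2(\mu)$ by truncation, which does not increase $\Gamma$.

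For the last assertion take $f=\X_{x^1<x^2}$, which has variance $1/4$. Only spikes of neurons $1$ and $2$ can change it, so $\mu(\Gamma(f,f))\le\bar\lambda/N\le8K^4\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corP}]
Let $f$ be bounded. Since $\bar\lambda<\infty$, we may differentiate under $\mu$ and get $\frac d{dt}\Var_\mu(P_tf)=-2\mu(\Gamma(P_tf,P_tf))$. The first bound follows from Theorem \ref{thmP} and Gronwall's lemma, and extends to $L^2(\mu)$ by density. The second follows from $\mu(\Var_{P_t}(f))=\Var_\mu(f)-\Var_\mu(P_tf)$.
\end{proof}

\subsection{incommensurable weights}\label{secHet}

With two incommensurable weights, the potentials record which half of the network emitted the recent spikes. This record is shifted at each spike, and a single reset erases very little of it. We use it to build a slowly varying test function.

\begin{proof}[Proof of Theorem \ref{thmHet}]
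In this proof constants depend only on $\phi$ and $w_\pm$. Spikes of neurons $1,\dots,N$, in this order, lead from every configuration to the same one. Hence the PJMP and its jump chain have unique invariant laws $\mu$ and $\tilde\pi$. The total intensity is of order $N$, so $c\mu\le\tilde\pi\le C\mu$. Let $(x_n)_{n\in\mathbb Z}$ be the stationary jump chain. We may assume that $\Lambda:=\max(C_N,1)$ is finite. For bounded $g$,
\begin{equation}\label{Pjump}
\Var(g(x_0))\le C\Lambda N\,\E\big(g(x_1)-g(x_0)\big)^2 .
\end{equation}

\emph{A) A slow function of the past.} Give neuron $i$ the sign $\sigma_i=+1$ if $i\le N/2$, and $\sigma_i=-1$ otherwise. Let $\varepsilon_n$ be the sign of the neuron whose spike leads from $x_{n-1}$ to $x_n$. Its conditional mean given the past is $\theta(x_{n-1})$, where
\[\theta(x)=\frac{\sum_i\sigma_i\phi(x^i)}{\sum_i\phi(x^i)},\qquad|\theta|\le1-c.\]
Since $\phi$ is bounded and Lipschitz, $|\theta(x_1)-\theta(x_0)|\le C/N$. By \eqref{Pjump}, the standard deviation $\varsigma$ of $\theta(x_0)$ satisfies $\varsigma^2\le C\Lambda/N$. If $\phi$ is constant, then $\varsigma=0$. The variables $\varepsilon_n-\theta(x_{n-1})$ are orthogonal, with variance in $[c,1]$. So for any finite deterministic sequence $(t_j)$,
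\begin{equation}\label{filter}
c\|t\|_2-\varsigma\|t\|_1\le\Var\Big(\sum_jt_j\varepsilon_j\Big)^{1/2}\le\|t\|_2+\varsigma\|t\|_1 .
\end{equation}

Let $c_0>0$ be a small constant. Put $\ell=\lfloor c_0N\rfloor$ if $\phi$ is constant, and $\ell=\lfloor c_0N/\Lambda\rfloor$ otherwise. In both cases $\varsigma^2\ell\le Cc_0$. We will show that
\begin{equation}\label{goal}
(\ell+1)^2\le C\Lambda N .
\end{equation}
This gives $\Lambda\ge cN$ in the first case and $\Lambda\ge cN^{1/3}$ in the second, which proves the theorem. In proving \eqref{goal} we may assume that $\ell$ exceeds any fixed constant.

Let $Y_n(k)=\varepsilon_n+\dots+\varepsilon_{n-k+1}$, with $Y_n(0)=0$. Let $\gamma_k=-1$ for $0\le k<\ell$, $\gamma_k=1$ for $\ell\le k<2\ell$, and $\gamma_k=0$ otherwise. Define
\[F_n=\sum_k\gamma_kY_n(k)=\sum_{j=1}^{2\ell-1}\min(j,2\ell-j)\,\varepsilon_{n-j+1}.\]
The difference $F_1-F_0$ is a combination of $2\ell$ signs, with coefficients $\pm1$ that add up to zero. In particular it has mean zero. For $c_0$ small, \eqref{filter} gives
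\begin{equation}\label{Fbounds}
\Var(F_0)\ge c\ell^3,\qquad\E(F_1-F_0)^2\le C\ell .
\end{equation}

\emph{B) Approximation by a function of the configuration.} A neuron of age $k$ at time $n$ has potential $(k_+w_++k_-w_-)/N$, where $k_++k_-=k$ and $k_+-k_-=Y_n(k)$. Since $w_+/w_-$ is irrational, $x_n$ determines the set $S_n$ of ages and the values $Y_n(k)$ for $k\in S_n$. Let $[k]_n$ be the largest element of $S_n$ not exceeding $k$. Then
\[f(x_n)=\sum_k\gamma_kY_n([k]_n)\]
defines a bounded function $f$. The error $e_n=F_n-f(x_n)$ equals $\sum_k\gamma_kd_n(k)$, where $d_n(k)=Y_n(k)-Y_n([k]_n)$.

Put $U_n=1+\max_{k\le2\ell}(k-[k]_n)$, so that $|d_n(k)|\le U_n$ for $k\le2\ell$. If $k\le2\ell$ and $k-[k]_n\ge r$, then the particles born at $r$ prescribed times have all been removed during the last $2\ell$ steps. At each step, a given particle is removed with conditional probability at most $C/N$. Summing over the possible removal times bounds the probability of this event by $(2\ell C/N)^r$, which is at most $2^{-r}$ for $c_0$ small. Thus $\Pb(U_n>r)\le(2\ell+1)2^{-r}$ and $\E U_n^4\le C\log^4\ell$.

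Clearly $|e_0|\le2\ell U_0$. Moreover $d_1(0)=0$, and $d_1(k+1)=d_0(k)$ unless $[k]_0$ is the age removed between times $0$ and $1$. This exception concerns at most $U_0$ values of $k<2\ell$. Also $\gamma_{k+1}=\gamma_k$ for $k\ge0$, unless $k\in\{\ell-1,2\ell-1\}$. Hence $|e_1-e_0|\le(U_0+2)(U_0+U_1)$, and so
\[\E e_0^2\le C\ell^2\log^2\ell,\qquad\E(e_1-e_0)^2\le C\log^4\ell .\]
For large $\ell$, the bounds \eqref{Fbounds} therefore hold with $f(x_n)$ in place of $F_n$. Inserting them in \eqref{Pjump} gives \eqref{goal}.
\end{proof}

\section{proof of the concentration and log-Sobolev inequalities}\label{secLS}

\subsection{Gaussian concentration}

\begin{proof}[Proof of Theorem \ref{thmC}]
The function $f$ is bounded, and $|f(R\cup a)-f(R\cup b)|\le1$. Any two sets in the support of $Q(S,\cdot)$ have the form $R_0\cup a_0$ and $R_0\cup b_0$. By Lemma \ref{merge}, the oscillation of $Q^nf$ on this support is at most $\rho_n:=\rho^{\lfloor n/4N\rfloor}$. Hoeffding's lemma gives, for $t\in\R$,
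\[\pi\big(e^{tQ^nf}\big)=\pi\big(Q(e^{tQ^nf})\big)\le e^{t^2\rho_n^2/8}\,\pi\big(e^{tQ^{n+1}f}\big).\]
Since $\sum_n\rho_n^2\le4N/(1-\rho)=16\kappa N$, iteration and \eqref{compare} yield
\[\mu\big(e^{t(f-\pi(f))}\big)\le8\kappa\,e^{2\kappa Nt^2}.\]
This bound at $-t$ and Jensen's inequality show that $e^{t(\pi(f)-\mu(f))}\le8\kappa e^{2\kappa Nt^2}$. Hence $\mu(e^{t(f-\mu(f))})\le64\kappa^2e^{4\kappa Nt^2}$. Markov's inequality with $t=\pm r/(8\kappa N)$ concludes the proof.
\end{proof}

\subsection{log-Sobolev inequalities for the compact model}

From now on, constants depend only on $K$ and $m/w$. Put $L=\lfloor mN/w\rfloor$. If $L=0$ the invariant measure is a point mass, so assume $L\ge1$. Once all neurons have spiked, a neuron of age $a$ has potential $w(a\wedge L)/N$. The compact model is thus the image, under truncation of the potentials at $wL/N$, of the PJMP \eqref{gen}--\eqref{mf} with intensity $\phi(x\wedge wL/N)$. We work with this PJMP, which satisfies \eqref{H}, and with functions of the truncated ages. Increasing $\delta$ by a factor at most $K$, we may assume that it is the infimum of this intensity. Then
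\[\delta\le\lambda\le K\delta,\qquad\frac1{KN}\le p_S(a)\le\frac KN,\qquad\Theta_n\le K,\]
and $K^{-1}\pi\le\mu\le K\pi$ on symmetric events. Lemma \ref{where} becomes
\begin{equation}\label{where2}
\Pb\big(a_n=b\text{ and the tag has jumped}\mid S_0,\dots,S_n\big)\le\frac CN\Big(1+\frac nN\Big).
\end{equation}

For $\alpha,\beta>0$ let $\Psi(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$. This function is jointly convex, as is $(\sqrt\alpha-\sqrt\beta)^2$, and
\begin{equation}\label{Psi}
(\sqrt\alpha-\sqrt\beta)^2\le\Psi(\alpha,\beta)\le\frac{(\alpha-\beta)^2}\beta,\qquad\Ent_\nu(g)=\inf_{\beta>0}\nu\big(\Psi(g,\beta)\big).
\end{equation}
For symmetric $g>0$ define
\[\D(g)=\inf_v\,\pi\Big(\sum_{b\in S}\Psi\big(g(S),v(S\setminus b)\big)\Big),\]
where $v$ runs over positive functions on sets of size $N-1$. The next lemma bounds by $\D$ the entropy created in $N$ steps. We decompose over particles, since a decomposition over single steps would lose a factor $\log N$.

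\begin{Lemma}\label{block}
For every bounded symmetric $g>0$, $\pi\big(\Ent_{Q^N(S,\cdot)}(g)\big)\le C\D(g)$.
\end{Lemma}

\begin{proof}
Fix $S_0$. The first $N$ steps involve $2N$ particles: the initial ones, and those born at times $1,\dots,N$. Give each particle $\xi$ its own independent standard exponential clocks $(\zeta_{\xi,j})_{0\le j<N}$. At step $j$, among the particles present, remove the one that minimises $\zeta_{\xi,j}/\lambda(\text{age of }\xi)$. This realises the $Q$-chain.

Fix $\xi$, and let $\tau$ be its birth time, with $\tau=0$ for an initial particle. Let $R^\xi_\tau$ be $S_\tau$ without $\xi$, and let $R^\xi$ evolve with the same clocks and the same births. Then $R^\xi_N$ does not depend on the clocks of $\xi$. If the minimiser in $S_j$ belongs to $R^\xi_j$, it is also the minimiser in $R_j^\xi$. By induction, $S_j=R^\xi_j\cup a^\xi_j$ for a single age $a_j^\xi$. The minimum of independent exponential variables is independent of the index at which it is attained. Hence $(R^\xi_j,a^\xi_j)_{j\ge\tau}$ has the transitions \eqref{tag}.

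Entropy is subadditive on product spaces: $\Ent(F)\le\sum_\xi\E\Ent_\xi(F)$, where $\Ent_\xi$ is the entropy in the clocks of $\xi$ with all other clocks fixed (see \cite{Led}). By \eqref{Psi}, for any $v$,
\[\Ent_{Q^N(S_0,\cdot)}(g)\le\sum_\xi\E\,\Psi\big(g(S_N),v(R_N^\xi)\big)=\E\sum_{b\in S_N}n_b\,\Psi\big(g(S_N),v(S_N\setminus b)\big),\]
where $n_b=\sum_\xi\Pb(a^\xi_N=b\mid S_0,\dots,S_N)$. Only one of the tags can end at $b$ without jumping. By \eqref{where2}, $n_b\le1+2N\cdot C/N\le C$. Now integrate over $S_0\sim\pi$.
\end{proof}

The truncation is used in the next lemma, where we condition on the smaller network.

\begin{Lemma}\label{forget}
Let $h>0$ be a symmetric function of the truncated ages. For $n\ge L$ and all $R_0,a_0,b_0$,
\[\Psi\big(Q^nh(R_0\cup a_0),Q^nh(R_0\cup b_0)\big)\le Ce^{-cn/N}\,\E\Big(\sqrt{h(R_n\cup a_n)}-\sqrt{h(TR_n)}\Big)^2.\]
\end{Lemma}

\begin{proof}
Condition on $R_0,\dots,R_n$. A tag is then a Markov chain which jumps at each step with a probability between $1/(KN)$ and $K/(N-1+K)\le K/N$. Its position after a jump does not depend on its position before. For $z\notin R_{n-L}$, let $H(z,\cdot)$ be the law of $a_n\wedge L$ when $a_{n-L}=z$. We claim that
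\begin{equation}\label{harnack}
H(z,y)\le CH(z',y)\quad\text{for all }z,z',y.
\end{equation}
If the tag does not jump in the last $L$ steps, then $a_n\wedge L=L$. So $H(z',L)\ge(1+K/(N-1))^{-L}\ge e^{-2Km/w}$, which proves the claim for $y=L$. For $y<L$, decompose according to the last step $j$ at which the tag jumps. The probability of a jump at step $j$ depends on $z$ by a factor at most $K^2$, and what follows the jump does not depend on $z$. This proves \eqref{harnack}.

Let $\nu$ and $\nu'$ be the conditional laws of $a_n\wedge L$ and $b_n\wedge L$. Both are mixtures of the $H(z,\cdot)$. The conditional probability that $a_{n-L}\ne b_{n-L}$ is at most $\eta=e^{-(n-L)/(KN)}\le Ce^{-cn/N}$. By \eqref{harnack},
\[\nu(y)\le C\nu'(y),\qquad|\nu(y)-\nu'(y)|\le C\eta\,\nu(y).\]
Write $h(R_n\cup a)=u(a\wedge L)$, and put $\alpha=\nu(u)$ and $\beta=\nu'(u)$. Then $\alpha\le C\beta$, and by the Cauchy--Schwarz inequality
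\[|\alpha-\beta|\le C\eta\,\nu\big(|u-\nu(\sqrt u)^2|\big)\le C\eta\sqrt{\alpha\Var_\nu(\sqrt u)}.\]
By \eqref{Psi},
\[\Psi(\alpha,\beta)\le C\eta^2\Var_\nu(\sqrt u)\le C\eta^2\,\nu\Big(\big(\sqrt u-\sqrt{h(TR_n)}\big)^2\Big).\]
Average over the trajectory of $R$ and use the joint convexity of $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLS}]
(i) Let $h>0$ be a symmetric function of the truncated ages, and put $G(S,b)=\Psi\big(h(S),h(T(S\setminus b))\big)$. Since $\mu(\Ge h)=0$,
\[J:=\pi\Big(\sum_{b\in S}G(S,b)\Big)\le\frac K\delta\,\mu\Big(\sum_i\phi(x^i)\Psi\big(h(x),h(\Delta_ix)\big)\Big)=\frac K\delta\,\mu(-h\,\Ge\log h).\]
For a set $R$ of size $N-1$ define
\[v_n(R)=\begin{cases}\E[h(TR_n)\mid R_0=R],&n<L,\\ Q^nh\big(R\cup\{1+\max R\}\big),&n\ge L.\end{cases}\]
For $a\in S$, start the coupling from $R_0=S\setminus a$ and $a_0=a$. Then
\[\Psi\big(Q^nh(S),v_n(S\setminus a)\big)\le Ce^{-cn/N}\,\E\,G(S_n,a_n).\]
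For $n<L$ this follows from joint convexity and $L\le mN/w$. For $n\ge L$ it follows from Lemma \ref{forget} and \eqref{Psi}.

Sum over $a\in S$ and condition on the trajectory of $(S_n)$, whose law does not depend on $a$. For each $b\in S_n$, at most one choice of $a$ leads to $b$ without a jump. By \eqref{where2}, the total weight of $G(S_n,b)$ is therefore at most $C(1+n/N)$. Integrating over $S\sim\pi$ gives
\[\D(Q^nh)\le C\Big(1+\frac nN\Big)e^{-cn/N}J .\]
The function $h$ takes finitely many values, and $Q^nh\to\pi(h)$ uniformly. By the chain rule for entropy and Lemma \ref{block},
\[\Ent_\pi(h)=\sum_{k\ge0}\pi\big(\Ent_{Q^N(S,\cdot)}(Q^{kN}h)\big)\le C\sum_{k\ge0}\D(Q^{kN}h)\le CJ .\]
Finally $\Ent_\mu(h)\le K\Ent_\pi(h)$ by \eqref{Psi}.

(ii) Let $h$ be as in (i), and now put $G(S,b)=\big(\sqrt{h(S)}-\sqrt{h(T(S\setminus b))}\big)^2$. A probability $\nu$ on a finite set, with smallest atom $\nu_*$, satisfies $\Ent_\nu(g^2)\le(2+\log(1/\nu_*))\Var_\nu(g)$, as follows from \cite[Theorem A.1]{D-SC}. Apply this to $Q(S,\cdot)$, whose atoms are at least $1/(KN)$. The chain rule and \eqref{onestep} give
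\[\Ent_\pi(h)\le C\log N\sum_{n\ge0}\hat\E\Big[\Big(\sqrt{Q^nh(R_0\cup a_0)}-\sqrt{Q^nh(R_0\cup b_0)}\Big)^2\Big].\]
The $n$th term is at most $Ce^{-cn/N}\hat\E\,G(S_n,a_n)$. For $n\ge L$ this is Lemma \ref{forget} together with \eqref{Psi}. For $n<L$ it follows from joint convexity, comparison with the common successor $TR_n$, and the symmetry of the two tags. Corollary \ref{load} and \eqref{energy} now give
\[\Ent_\mu(h)\le K\Ent_\pi(h)\le\frac{C\log N}\delta\,\mu\big(\Gamma(\sqrt h,\sqrt h)\big).\]

Let $f$ be any function of the truncated ages. Replacing $f$ by $|f|+\epsilon$ and letting $\epsilon\to0$, we may assume $f>0$. Take $h=\mu(f^2\mid S)$, the average of $f^2$ over permutations. By joint convexity, $\mu(\Gamma(\sqrt h,\sqrt h))\le\mu(\Gamma(f,f))$. By \eqref{RT},
\[\Ent_\mu(f^2)=\Ent_\mu(h)+\mu\big(\Ent(f^2\mid S)\big)\le\Ent_\mu(h)+C_0\log N\;\mathcal T(f),\]
and Proposition \ref{labels} gives the upper bound.

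For the lower bound, return to the compact model. Let $x$ be its configuration with ages $0,1,\dots,N-1$, and let $f=\X_{\{x\}}$. The orbit of $x$ under permutations has at least $(N\wedge L)!$ elements, so $0<\mu(x)\le1/(N\wedge L)!$. For large $N$ this gives
\[\Ent_\mu(f^2)=\mu(x)\log\frac1{\mu(x)}\ge c\,\mu(x)N\log N .\]
The stationary flows into and out of $x$ are equal, so $\mu(\Gamma(f,f))\le KN\delta\,\mu(x)$. The ratio of the two quantities is at least $c\,\delta^{-1}\log N$.
\end{proof}

\end{document}
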